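\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[skip=0.5\baselineskip plus 2pt minus 1pt]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{standing}{Standing assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\GL}{GL}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}

\begin{document}

\title[Uniform generic finiteness]{The degree threshold for uniform generic finiteness in polynomial variational inequalities}
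\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that, for $n\geq2$ and $d\geq 2n-2$, almost every polynomial operator of degree $d$ on $\R^n$ defines a variational inequality with finitely many solutions on all semialgebraic constraint sets simultaneously. No constraint qualification is needed. For $d\geq 2n-1$, almost every operator keeps this property after the addition of any constant vector. Both degree bounds are optimal. In every degree $d$, for almost every operator and all semialgebraic constraint sets, the dimension $k$ of a nonempty solution set satisfies $k(d+1)\leq(k+1)(n-k)$. These results rest on an extension of Jouanolou's theorem to Pfaff equations in $n$ variables: a polynomial one-form of degree $d\geq 2n-2$ on $\CC^n$ with algebraically independent coefficients has no algebraic integral curve.
\end{abstract}

\maketitle

\section{Introduction}
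Given a polynomial map $F:\R^n\to\R^n$, $n\geq2$, and a semialgebraic set $K\subset\R^n$, the associated \emph{polynomial variational inequality} asks for the points of the set
\begin{equation}\label{VI}
\Sol(K,F):=\{x\in K:\ \langle F(x),y-x\rangle\geq0\ \text{ for all } y\in K\}.
\end{equation}
In applications $K$ is closed and convex, but we do not need these assumptions. The set \eqref{VI} is semialgebraic. For $K$ given by convex polynomial inequalities and affine equations satisfying the Abadie constraint qualification, Hieu \cite{HieuDim} bounded its dimension by the coranks of the Jacobian matrices of the Karush--Kuhn--Tucker maps and deduced a finiteness criterion. Finiteness is also known to be a generic property. This has been proved for a fixed constraint set under a constraint qualification \cite{HieuSol,LLP}, for complementarity problems \cite{PN}, and for problems in which the operator and the constraints are jointly generic \cite{NSTZ}.

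In all these results the condition on $F$ depends on $K$. We ask whether finiteness is a generic property of the operator alone: \emph{does almost every $F$ of degree $d$ have a finite solution set on every semialgebraic $K$?} Sard's theorem does not answer this question. The set $K$ is now chosen after $F$, and its description may involve arbitrarily many parameters. In fact, the answer is negative in every degree if compact convex subanalytic sets are admitted (Remark~\ref{rmk:subanalytic}).

Our main result, Theorem~\ref{thm:main}, together with Example~\ref{ex:sharp}, shows that the answer is positive if and only if $d\geq 2n-2$. More precisely, let the coefficients of an operator $F$ of degree $d$ be algebraically independent over $\Q$. If $K$ is any semialgebraic set and $\Sol(K,F)$ has dimension $k\geq1$, then
\begin{equation}\label{bound}
k(d+1)\leq(k+1)(n-k),
\end{equation}
and this is impossible when $d\geq 2n-2$. The same conclusion holds for almost every perturbation of degree $d$ of an arbitrary polynomial operator.

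A matrix is nondegenerate exactly when its linear complementarity problem has finitely many solutions for every constant term $q$ \cite[Theorem 3.6.3]{CPS}. We also determine the threshold for the corresponding uniform property. Almost every $F$ of degree $d$ makes $\Sol(K,F+q)$ finite for all semialgebraic $K$ and all $q\in\R^n$ if and only if $d\geq2n-1$ (Corollary~\ref{cor:q} and Example~\ref{ex:q}). If $d\geq(e+2)n-1$, then $q$ may be replaced by any polynomial map of degree at most $e$ (Theorem~\ref{thm:pert}).

The proofs start from the observation that the one-form $\sum_iF_i\,dx_i$ vanishes on every manifold of solutions, whatever $K$ is. We must therefore exclude algebraic integral varieties, of all degrees, of a generic Pfaff equation (Theorem~\ref{thm:pfaff}). In the plane, this is the subject of a classical theorem of Jouanolou \cite{Jou}. The extensions to higher dimension that we know of concern vector fields or integral hypersurfaces; see \cite{CP,LNS}. For $n\geq3$, a single Pfaff equation is an underdetermined condition on curves, with an infinite-dimensional space of local analytic solutions. To our knowledge, the generic absence of algebraic integral curves is new in this case. We obtain it by combining a classical residue argument for logarithmic forms with the Grassmannian technique that Riedl and Yang \cite{RY} developed for very general hypersurfaces, and with its refinement by Coskun and Riedl \cite{CR}.

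Section~\ref{sec:pre} relates solution sets to integral varieties. The bound \eqref{bound} is proved in Section~\ref{sec:dim}, and perturbations of the operator are treated in Section~\ref{sec:pert}.

\section{Preliminaries}\label{sec:pre}
Here we fix the notation and prove three auxiliary lemmas.

\begin{standing}
The letters $n$ and $d$ denote integers with $n\geq2$ and $d\geq0$.
\end{standing}

\subsection{Polynomial one-forms and integral varieties}
Varieties are complex algebraic varieties, and subvarieties are Zariski closed. Otherwise, topological terms refer to the Euclidean topology unless we say so. Besides the theorem on the dimension of fibers and generic smoothness, we use the following standard facts.
\begin{itemize}
\item[(V1)] A nonempty open subset of an irreducible variety is not covered by countably many proper subvarieties.
\item[(V2)] Let $L\subset\CC$ be a countable field. If two points of $\CC^N$ satisfy the same polynomial equations over $L$, then some field automorphism of $\CC$ fixing $L$ maps one to the other.
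\item[(V3)] Every sequence of irreducible subvarieties of $\PP^m$ of dimension $k$ and of bounded degree has a subsequence whose integration currents converge to an effective algebraic $k$-cycle. The support of this cycle is the limit of the corresponding sets. This follows from the theorems of Bishop and Chow; see \cite[Sections 15.5 and 16.1]{Chirka}.
\end{itemize}

By a \emph{form} on $\CC^m$ we mean a one-form $\omega=\sum_{i=1}^m a_i(x)\,dx_i$, where the $a_i$ are complex polynomials. The forms with $\deg a_i\leq d$ for all $i$ constitute a vector space $\Omega_d(m)$. The \emph{coefficients} of $\omega$ are those of the polynomials $a_i$. We call $\omega$ \emph{$d$-generic} if the $m\binom{m+d}{m}$ coefficients of the monomials of degree at most $d$ are algebraically independent over the field generated over $\Q$ by the remaining coefficients. The terms of degree greater than $d$ are arbitrary and may be absent.

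An \emph{integral variety} of $\omega$ is an irreducible subvariety $Y\subset\CC^m$ of positive dimension such that $\omega$ annihilates the tangent space of $Y$ at every smooth point. For $1\leq k\leq m$, put
$$Z_k(m):=\{\omega:\ \omega \text{ has an integral variety of dimension $k$ containing }0\}.$$
This set of forms on $\CC^m$ is stable under scalar multiplication and under $\GL_m(\CC)$. Moreover, if $\iota:\CC^m\to\CC^{N}$ is a polynomial closed embedding with $\iota(0)=0$, then
\begin{equation}\label{embed}
\iota^*\omega\in Z_k(m)\quad\Longrightarrow\quad\omega\in Z_k(N).
\end{equation}

\begin{lemma}\label{lem:closed}
For every $D\geq0$, the set $Z_k(m)\cap\Omega_D(m)$ is a countable union of subvarieties of $\Omega_D(m)$. Consequently, if a morphism $\varphi$ from an irreducible variety $X$ to $\Omega_D(m)$ maps a nonempty open set into $Z_k(m)$, then the Zariski closure of $\varphi(X)$ is contained in $Z_k(m)$.
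\end{lemma}

\begin{proof}
Let $\omega\in\Omega_D(m)$ have an integral variety $Y\ni0$ of dimension $k$. Let $S$ be the smallest subvariety of $\Omega_D(m)$ that is defined over $\overline\Q$ and contains $\omega$; it is irreducible. There are only countably many subvarieties defined over $\overline\Q$, so the first assertion will follow once we show that $S\subset Z_k(m)$.

Let $\omega'\in S$. By (V1), $\omega'$ is the limit of a sequence of points $\omega_i\in S$ lying on no proper subvariety of $S$ defined over $\overline\Q$. By (V2), $\omega_i=\sigma_i(\omega)$ for some automorphism $\sigma_i$ of $\CC$. Then $Y_i:=\sigma_i(Y)$ is an integral variety of $\omega_i$ that contains $0$ and has the same dimension and degree as $Y$. By (V3), we may assume that the projective closures of the $Y_i$ converge to an effective $k$-cycle $T$ whose support contains $0$. For every compactly supported smooth differential form $\chi$ of bidegree $(k-1,k)$ on $\CC^m$,
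$$\int_T\omega'\wedge\chi=\lim_{i\to\infty}\int_{Y_i}\omega_i\wedge\chi=0,$$
because $\omega_i\to\omega'$ locally uniformly and the volumes of the $Y_i$ are locally uniformly bounded. Taking $\chi$ supported near smooth points of the support of $T$, we see that any component of $T$ through $0$ gives an integral variety of $\omega'$. Thus $\omega'\in Z_k(m)$.

For the second assertion, (V1) shows that the preimage under $\varphi$ of one of the countably many subvarieties is all of $X$.
\end{proof}

Fix real numbers $c_1,c_2,\dots$ that are linearly independent over $\Q$, and put
\begin{equation}\label{logform}
\lambda_s:=\sum_{i=1}^s c_i\prod_{\substack{1\leq j\leq s\\ j\neq i}}(1+x_j)\,dx_i\ \in\ \Omega_{s-1}(s).
\end{equation}
We also regard $\lambda_s$ as a form on $\CC^m$ for $m\geq s$. The next lemma is the classical residue argument for logarithmic forms.

\begin{lemma}\label{lem:log}
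If $f_1,\dots,f_s$ are nonzero rational functions on an irreducible variety $Y$ and $\sum_i c_i\,df_i/f_i=0$, then all the $f_i$ are constant. In particular, every integral variety of $\lambda_s$ in $\CC^m$ that contains $0$ lies in the subspace $x_1=\dots=x_s=0$.
\end{lemma}

\begin{proof}
Pass to a normal projective model of $Y$. The residue of $\sum_i c_i\,df_i/f_i$ along a prime divisor $E$ is $\sum_i c_i\ord_E(f_i)$. It vanishes, so all the integers $\ord_E(f_i)$ vanish. Hence the $f_i$ have no poles and are constant. For the second assertion take $f_i=1+x_i$, and note that $f_i(0)=1$.
\end{proof}

\subsection{Solution sets as integral manifolds}
Let $\Pol_d$ be the real vector space of polynomial maps $\R^n\to\R^n$ of degree at most $d$. To a polynomial map $F:\R^n\to\R^n$ we attach the form
$$\omega_F:=F_1\,dx_1+\dots+F_n\,dx_n,$$
and we call $F$ \emph{$d$-generic} if $\omega_F$ is. For any polynomial map $F_0$, the map $F_0+P$ is $d$-generic for all $P\in\Pol_d$ outside a countable union of proper real algebraic subsets. This exceptional set is meager and has Lebesgue measure zero.

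\begin{lemma}\label{lem:sol}
Let $K\subset\R^n$ be semialgebraic and let $F$ be a polynomial map. If $\dim(\Sol(K,F))=k\geq1$, then $\omega_F$ has an integral variety of dimension $k$ that contains a real point.
\end{lemma}

\begin{proof}
The set $\Sol(K,F)$ is semialgebraic by the Tarski--Seidenberg theorem. It therefore contains a connected semialgebraic real analytic submanifold $M$ of dimension $k$ \cite[Proposition 2.9.10]{BCR}. For $x\in M$, the function $y\mapsto\langle F(x),y-x\rangle$ attains its minimum over $M$ at $x$. Hence $\omega_F$ annihilates $T_xM$.

Let $Y$ be the Zariski closure of $M$ in $\CC^n$. It is irreducible because $M$ is connected and analytic, and it has dimension $k$ by \cite[Section 2.8]{BCR}. If $x\in M$ is a smooth point of $Y$, then $T_xY=T_xM\otimes\CC$, so $\omega_F$ annihilates $T_xY$. Such points are Zariski dense in $Y$, and therefore $Y$ is an integral variety.
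\end{proof}

\section{Uniform upper bounds for dimensions}\label{sec:dim}
The key step is a lower bound for the codimension of any family of forms that have an integral variety through a prescribed point. The proof adds variables one at a time, as in \cite[Theorem 2.3]{RY}. The idea of gaining more than one unit of codimension at each step comes from the study of clustered families in \cite[Section 3]{CR}. We do not use the results of those papers.

\begin{lemma}\label{lem:codim}
Let $1\leq k\leq m$, let $\theta$ be a form on $\CC^m$ of any degree, and let $B\subset\Omega_d(m)$ be an irreducible subvariety with $\theta+B\subset Z_k(m)$. Then
\begin{equation}\label{codim}
\codim(B)\geq k(d+k+1-m).
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1--3 we take $\theta=0$ and use descending induction on $m$. The inequality is trivial for $m\geq d+k+1$, so let $k\leq m\leq d+k$.

\emph{Step 1: hyperplane sections.} By Lemma~\ref{lem:closed}, we may replace $B$ by the Zariski closure of $\{A^*\alpha: A\in\GL_m(\CC),\ \alpha\in B\}$, which is irreducible and contains $B$. Then $B$ is invariant under $\GL_m(\CC)$. Being closed, it is stable under pullback by every linear map $\CC^m\to\CC^m$. By invariance, it makes sense to say that a form on an $m$-dimensional vector space belongs to $B$.

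Identify $\PP^m$ with the set of linear hyperplanes of $\CC^{m+1}$, and consider the subvariety
$$I:=\{(\omega,H)\in\Omega_d(m+1)\times\PP^m:\ \omega|_H\in B\}.$$
Restriction to $H$ is a surjective linear map. Hence $I$ is a Zariski locally trivial bundle over $\PP^m$ whose fiber is the product of $B$ with a vector space. It follows that $I$ is irreducible and
$$\dim(I)=\dim(\Omega_d(m+1))-\codim(B)+m.$$
The image $B^+$ of $I$ in $\Omega_d(m+1)$ is an irreducible subvariety, since $\PP^m$ is complete. By \eqref{embed}, $B^+\subset Z_k(m+1)$, so $\codim(B^+)\geq k(d+k-m)$ by induction. It suffices to prove that
\begin{equation}\label{gain}
\codim(B)-\codim(B^+)\geq k.
\end{equation}

Suppose that \eqref{gain} fails, and put $s:=m-k+1$. Then $1\leq s\leq\min\{m,d+1\}$ and $\dim(I)-\dim(B^+)\geq s$. Every fiber of $I\to B^+$ is thus a subvariety of $\PP^m$ of dimension at least $s$, and it meets every projective subspace of codimension at most $s$. This gives the following property.
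\begin{itemize}
\item[($*$)] For every $\omega\in B^+$ and every linear subspace $E\subset\CC^{m+1}$ of dimension at most $s$, there is a hyperplane $H\supset E$ with $\omega|_H\in B$.
\end{itemize}

\emph{Step 2: every $\beta\in\Omega_d(s)$ is the restriction of a member of $B$.} We embed $\CC^i$ in the larger coordinate spaces as the span of the first $i$ basis vectors, and put $\beta_i:=\beta|_{\CC^i}$. We show by induction on $i=0,\dots,s$ that some $\alpha\in B$ satisfies $\alpha|_{\CC^i}=\beta_i$. For $i=0$ any $\alpha\in B$ will do.

Suppose that $\alpha$ has this property for some $i<s$. Let $E\subset\CC^{m+1}$ be the span of $\CC^i$ and the last basis vector, and identify $E$ with $\CC^{i+1}$ in the obvious way. Let $\pi_1$, $\pi_2$, and $\pi_0$ be the coordinate projections of $\CC^{m+1}$ onto $\CC^m$, $E$, and $\CC^m\cap E=\CC^i$, respectively. The form
$$\omega:=\pi_1^*\alpha+\pi_2^*\beta_{i+1}-\pi_0^*\beta_i\ \in\ \Omega_d(m+1)$$
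restricts to $\alpha$ on $\CC^m$ and to $\beta_{i+1}$ on $E$. In particular, $\omega\in B^+$. By ($*$), there is a hyperplane $H\supset E$ with $\omega|_H\in B$. Extend the identification $E\cong\CC^{i+1}$ to an isomorphism $H\cong\CC^m$. Then $\omega|_H$ becomes a member of $B$ that restricts to $\beta_{i+1}$, as required.

\emph{Step 3: the logarithmic form.} Since $s\leq d+1$, the form $\lambda_s$ of \eqref{logform} belongs to $\Omega_d(s)$. By Step~2, it is the restriction of some $\alpha\in B$. Pulling $\alpha$ back by the coordinate projection $\CC^m\to\CC^s\subset\CC^m$, we find that $\lambda_s$, regarded as a form on $\CC^m$, belongs to $B$ and hence to $Z_k(m)$. But by Lemma~\ref{lem:log}, its integral varieties through $0$ have dimension at most $m-s=k-1$. This contradiction proves \eqref{gain}, and hence \eqref{codim} for $\theta=0$.

\emph{Step 4: arbitrary $\theta$.} If $\theta\in\Omega_d(m)$, apply the case already proved to $\theta+B$. Otherwise, let $C$ be the Zariski closure of $\{t(\theta+\alpha):t\in\CC,\ \alpha\in B\}$ in $\CC\theta\oplus\Omega_d(m)$. It is irreducible of dimension $\dim(B)+1$, and $C\subset Z_k(m)$ by Lemma~\ref{lem:closed}. Its intersection with the hyperplane $\Omega_d(m)$ contains $0$, so it has a component $B'$ with $\dim(B')\geq\dim(B)$. Applying the case $\theta=0$ to $B'$ gives \eqref{codim}.
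\end{proof}

The next lemma passes from a prescribed point to all points. The subspace $U$ is included for use in Section~\ref{sec:pert}.

\begin{lemma}\label{lem:count}
Let $1\leq k\leq n$, and let $U=\{0\}$ or $U=\Omega_e(n)$ with $0\leq e\leq d$. Suppose that, for every form $\theta$ on $\CC^n$ and every irreducible subvariety $B\subset\Omega_d(n)$ with $\theta+B\subset Z_k(n)$, the image of $B$ in $Q:=\Omega_d(n)/U$ has codimension greater than $n-k$. If $\omega$ is $d$-generic, then no form in $\omega+U$ has an integral variety of dimension $k$.
\end{lemma}

\begin{proof}
Let $\theta$ be the sum of the terms of $\omega$ of degree greater than $d$, and let $\tau_p(x):=x+p$. By Lemma~\ref{lem:closed}, the set
$$X:=\{(\alpha,p)\in\Omega_d(n)\times\CC^n:\ \tau_p^*(\theta+\alpha)\in Z_k(n)\}$$
is a countable union of subvarieties $X_i$. Let $W_i$ be the image of $X_i$ in $Q\times\CC^n$; it is a constructible set.

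For each $p$, the map $\tau_p^*$ is a linear automorphism of $\Omega_d(n)$ that preserves $U$. The hypothesis, applied with the form $\tau_p^*\theta$, shows that the fiber of $W_i$ over $p$ has dimension less than $\dim(Q)-n+k$. Therefore
$$\dim(W_i)<\dim(Q)+k.$$
It follows that, for $a\in Q$ outside a countable union of proper subvarieties, the fiber of every $W_i$ over $a$ has dimension less than $k$. By (V1), the union of these fibers contains no variety of dimension $k$. On the other hand, this union contains every $k$-dimensional integral variety of $\theta+\alpha$, for every $\alpha$ in the class $a$. So there are no such integral varieties.

By (V1) again, the conclusion of the lemma holds for at least one $d$-generic form $\omega'\in\theta+\Omega_d(n)$. By (V2), there is an automorphism of $\CC$ that maps $\omega$ to $\omega'$. It maps $\omega+U$ onto $\omega'+U$, and it maps integral varieties to integral varieties of the same dimension. Hence the conclusion holds for $\omega$.
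\end{proof}

\begin{theorem}\label{thm:pfaff}
If a $d$-generic form on $\CC^n$ has an integral variety of dimension $k\geq1$, then $k(d+1)\leq(k+1)(n-k)$. In particular, if $d\geq2n-2$, then a $d$-generic form has no integral variety, and so no algebraic integral curve.
\end{theorem}

\begin{proof}
If $k(d+1)>(k+1)(n-k)$, then
$$k(d+k+1-n)=k(d+1)-k(n-k)>n-k.$$
By Lemma~\ref{lem:codim}, the hypothesis of Lemma~\ref{lem:count} holds with $U=\{0\}$, so there is no integral variety of dimension $k$. If $d\geq2n-2$, this applies to every $k\in\{1,\dots,n\}$, because
$$(k+1)(n-k)\leq2k(n-1)<k(d+1).\qedhere$$
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $F:\R^n\to\R^n$ be a $d$-generic polynomial map.
\begin{enumerate}
\item[\rm (a)] If $K\subset\R^n$ is semialgebraic and $k:=\dim(\Sol(K,F))\geq1$, then
$$k(d+1)\leq(k+1)(n-k).$$
\item[\rm (b)] If $d\geq2n-2$, then $\Sol(K,F)$ is finite for every semialgebraic set $K\subset\R^n$.
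\end{enumerate}
In particular, given any polynomial map $F_0$, these conclusions hold for $F=F_0+P$ whenever $P\in\Pol_d$ lies outside a meager set of measure zero that does not depend on $K$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:sol} with Theorem~\ref{thm:pfaff}, and recall that an infinite semialgebraic set has positive dimension.
\end{proof}

The degree bound in (b) cannot be lowered, even if only polyhedral constraint sets are considered.

\begin{example}\label{ex:sharp}
Let $d\leq2n-3$. For $a=(a_2,\dots,a_n)$ and $b=(b_2,\dots,b_n)$ in $\R^{n-1}$, let $K_{a,b}$ be the line parametrized by
$$x(t)=(t,\ a_2+b_2t,\ \dots,\ a_n+b_nt).$$
For $F\in\Pol_d$, the expression $R(F,a,b):=\langle F(x(t)),x'(t)\rangle$ is a polynomial in $t$ of degree at most $d$. If it vanishes identically, then $\Sol(K_{a,b},F)=K_{a,b}$.

Let $J:=\{j:\ 2\leq j\leq n,\ 2j-3\leq d\}$. Define $F^*\in\Pol_d$ by
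$$F_1^*:=\sum_{j\in J}x_1^{2j-4}x_j,\qquad
F_j^*:=\begin{cases}x_1^d&\text{if }2j-4=d,\\ 0&\text{otherwise}\end{cases}\quad(2\leq j\leq n).$$
Then $R(F^*,a,b)$ equals $\sum_{j\in J}t^{2j-4}(a_j+b_jt)$, plus the term $b_{d/2+2}\,t^d$ if $d$ is even. Since $d\leq2n-3$, this linear function of $(a,b)$ maps onto the polynomials of degree at most $d$. By the implicit function theorem, the equation $R(F,a,b)=0$ has a real solution $(a,b)$ for every $F$ in a neighborhood of $F^*$ in $\Pol_d$. Thus every operator in a nonempty open subset of $\Pol_d$ has a whole line of solutions on some polyhedral set. This open subset contains $d$-generic operators.
\end{example}

If $2d\geq3n-7$, then \eqref{bound} fails for all $k\geq2$, since $(k+1)(n-k)\leq\frac32k(n-2)$ for $2\leq k\leq n$. Hence, for $(3n-7)/2\leq d\leq2n-3$, the largest dimension of $\Sol(K,F)$ over all $d$-generic $F$ and all semialgebraic $K$ is exactly $1$.

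There is also an explicit operator of the critical degree that satisfies the conclusion of Theorem~\ref{thm:main}(b).

\begin{example}\label{ex:explicit}
Take for $c_i$ the square root of the $i$th prime, and let
$$F_i(x)=c_i\prod_{j\neq i}(1+x_j^2),\qquad i=1,\dots,n.$$
This operator has degree $2n-2$. Suppose that $\Sol(K,F)$ is infinite for some semialgebraic $K$, and let $Y$ be the variety given by Lemma~\ref{lem:sol}. As $Y$ has a real point, $f_i:=(x_i-\sqrt{-1})/(x_i+\sqrt{-1})$ is a nonzero rational function on $Y$. On $Y$ we have
$$\sum_{i=1}^n c_i\frac{df_i}{f_i}=2\sqrt{-1}\,\sum_{i=1}^n\frac{c_i\,dx_i}{1+x_i^2}=\frac{2\sqrt{-1}\;\omega_F}{\prod_{j}(1+x_j^2)}=0.$$
By Lemma~\ref{lem:log}, all the coordinates are constant on $Y$, a contradiction.
\end{example}

\begin{remark}\label{rmk:proj}
Theorem~\ref{thm:pfaff} has a projective version: for $d\geq2n-2$, a section of $\Omega^1_{\PP^n}(d+2)$ lying outside a suitable countable union of proper subvarieties has no algebraic integral curve in $\PP^n$. Indeed, in each of the $n+1$ standard charts the space of sections is a space of polynomial forms containing $\Omega_d(n)$. Outside countably many proper subvarieties, a section is therefore $d$-generic in all these charts. For $n=2$ this recovers Jouanolou's theorem \cite{Jou} that a very general foliation of degree $d\geq2$ on $\PP^2$ has no invariant algebraic curve.
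\end{remark}

\begin{remark}\label{rmk:subanalytic}
The semialgebraicity of $K$ is essential. Let $J_F$ denote the Jacobian matrix of $F$, and suppose that there are $\bar x,v\in\R^n$ with
$$F(\bar x)\neq0,\qquad\langle F(\bar x),v\rangle=0,\qquad\langle J_F(\bar x)v,v\rangle<0.$$
For each $d\geq1$, this is the case for all $F\in\Pol_d$ close to the map $x\mapsto-x$. Let $\gamma$ be the trajectory of the analytic vector field $v-\langle F,v\rangle F/\|F\|^2$ with $\gamma(0)=\bar x$. Then $\gamma'(0)=v$ and $\langle F(\gamma),\gamma'\rangle\equiv0$. The function
$$f(s,t):=\langle F(\gamma(s)),\gamma(t)-\gamma(s)\rangle$$
satisfies $f(s,s)=\partial_tf(s,s)=0$ and $\partial_t^2f(0,0)=-\langle J_F(\bar x)v,v\rangle>0$. Hence $f\geq0$ on a small square $[-\varepsilon,\varepsilon]^2$. The convex hull $K$ of the arc $\gamma([-\varepsilon,\varepsilon])$ is compact and subanalytic, and the whole arc lies in $\Sol(K,F)$. For $d=0$, a segment orthogonal to $F$ serves the same purpose.
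\end{remark}

\section{Perturbations of lower degree}\label{sec:pert}
In this section both the constraint set and the terms of $F$ of degree at most $e$ are chosen after the rest of $F$. We absorb these terms into new variables of suitable weights. Adjoining variables in order to make a family of sections transversal is a device also used, for linear sections of hypersurfaces, in \cite[Lemma 4.2]{CR}.

\begin{lemma}\label{lem:weight}
Let $e\geq0$ and $d\geq(e+2)n-1$. Let $\theta$ be a form on $\CC^n$, and let $B\subset\Omega_d(n)$ be an irreducible subvariety with $\theta+B\subset Z_1(n)$. Then the image of $B$ in $\Omega_d(n)/\Omega_e(n)$ has codimension at least $n$.
\end{lemma}

\begin{proof}
Suppose that the codimension is at most $n-1$. By generic smoothness, there is a smooth point $\alpha$ of $B$ at which $T_\alpha B+\Omega_e(n)$ has codimension at most $n-1$ in $\Omega_d(n)$. We can therefore choose monomials $g_1,\dots,g_{n-1}$ of degree at most $d$ and indices $j_1,\dots,j_{n-1}$ such that
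\begin{equation}\label{span}
T_\alpha B+\Omega_e(n)+\sum_{i=1}^{n-1}\CC\,g_i\,dx_{j_i}=\Omega_d(n).
\end{equation}

\emph{Step 1: a decomposition of forms.} Every $\gamma\in\Omega_e(n)$ can be written as
\begin{equation}\label{decomp}
\gamma=dh_0+\sum_{i=1}^{n-1}h_i\,dx_i,
\end{equation}
where the polynomials $h_i$ vanish at $0$, $\deg h_0\leq e+1$, and $\deg h_i\leq e$ for $i\geq1$. Indeed, the constant part of $\gamma$ is the differential of a linear function, so we may assume that $\gamma=\sum_i\gamma_i\,dx_i$ vanishes at $0$. Then we take
$$h_0=\int_0^{x_n}\gamma_n(x_1,\dots,x_{n-1},t)\,dt,\qquad h_i=\gamma_i-\frac{\partial h_0}{\partial x_i}\quad(1\leq i\leq n-1).$$
If $e=0$, the polynomials $h_1,\dots,h_{n-1}$ are zero. In that case they and the variables $z_1,\dots,z_{n-1}$ below are omitted.

\emph{Step 2: new variables.} Let $\CC^N$ be the space with coordinates $x_1,\dots,x_n$, $y_1,\dots,y_{n-1}$, $z_0,\dots,z_{n-1}$. Give weight $1$ to the $x_i$ and the $y_i$, weight $e+1$ to $z_0$, and weight $e$ to $z_1,\dots,z_{n-1}$. The differential of a variable has the same weight as the variable. Let $W$ be the finite-dimensional space spanned by the monomial forms on $\CC^N$ of weight at most $d+1$. The sum of the weights of all the variables is
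$$n+(n-1)+(e+1)+(n-1)e=(e+2)n\leq d+1.$$
Hence the form $\lambda_N$ of \eqref{logform}, written in these $N$ variables, belongs to $W$.

Let $\mathcal H$ be the vector space of tuples $h=(\ell_1,\dots,\ell_{n-1},h_0,\dots,h_{n-1})$, where the $\ell_i$ are linear forms in $x$ and the $h_i$ satisfy the conditions of Step~1. The equations $y_i=\ell_i(x)$ and $z_i=h_i(x)$ define a closed embedding $\iota_h:\CC^n\to\CC^N$ with $\iota_h(0)=0$. Each variable is replaced by a polynomial whose degree does not exceed its weight. We thus obtain a polynomial map
$$\Phi:W\times\mathcal H\to\Omega_d(n),\qquad\Phi(\eta,h):=\iota_h^*\eta.$$

\emph{Step 3: transversality.} Consider the form
$$\eta_0:=\alpha+\sum_{i=1}^{n-1}g_i(x)\,dy_i+dz_0+\sum_{i=1}^{n-1}z_i\,dx_i\ \in\ W.$$
We have
$$\Phi(\eta_0,h)=\alpha+\sum_{i=1}^{n-1}g_i\,d\ell_i+dh_0+\sum_{i=1}^{n-1}h_i\,dx_i.$$
By \eqref{span} and \eqref{decomp}, the affine map $\Phi(\eta_0,\cdot)$ is transversal to $B$ at $h=0$. By the implicit function theorem, for every $\eta\in W$ close to $\eta_0$ there is $h\in\mathcal H$ with $\Phi(\eta,h)\in B$. Regard $\theta$ as a form on $\CC^N$. Then
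$$\iota_h^*(\theta+\eta)=\theta+\Phi(\eta,h)\in Z_1(n),$$
so $\theta+\eta\in Z_1(N)$ by \eqref{embed}.

The morphism $(t,\eta)\mapsto t(\theta+\eta)$ therefore maps a nonempty open subset of $\CC\times W$ into $Z_1(N)$. By Lemma~\ref{lem:closed}, the whole space $\CC\theta+W$ is contained in $Z_1(N)$. In particular $\lambda_N\in Z_1(N)$, which contradicts Lemma~\ref{lem:log}.
\end{proof}

\begin{theorem}\label{thm:pert}
Let $e\geq0$ and $d\geq(e+2)n-1$, and let $F:\R^n\to\R^n$ be a $d$-generic polynomial map. Then $\Sol(K,F+G)$ is finite for every semialgebraic set $K\subset\R^n$ and every $G\in\Pol_e$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weight}, the hypothesis of Lemma~\ref{lem:count} holds with $k=1$ and $U=\Omega_e(n)$. Hence $\omega_{F+G}$ has no integral variety of dimension $1$. If $\Sol(K,F+G)$ were infinite, it would contain a semialgebraic set $K'$ of dimension $1$. Since $K'\subset K$, we would have $\Sol(K',F+G)=K'$, and Lemma~\ref{lem:sol} would give such an integral variety.
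\end{proof}

\begin{corollary}\label{cor:q}
Let $d\geq2n-1$ and let $F$ be a $d$-generic polynomial map. For every semialgebraic set $K\subset\R^n$ there is an integer $N_{K,F}$ such that $\Sol(K,F+q)$ has at most $N_{K,F}$ points for every $q\in\R^n$.
\end{corollary}

\begin{proof}
The sets $\Sol(K,F+q)$ are finite by Theorem~\ref{thm:pert} with $e=0$. They form a semialgebraic family, so their cardinalities are bounded by Hardt's triviality theorem \cite[Theorem 9.3.2]{BCR}.
\end{proof}

The bound $2n-1$ is optimal. The degrees $d\leq2n-3$ are covered by Example~\ref{ex:sharp}, and the next example covers the remaining degree.

\begin{example}\label{ex:q}
Let $d=2n-2$, and put
$$F^*:=\Big(\sum_{j=2}^n x_1^{2j-3}x_j,\ 0,\ \dots,\ 0\Big)\in\Pol_d,\qquad q=(q_1,0,\dots,0).$$
In the notation of Example~\ref{ex:sharp},
$$R(F^*+q,a,b)=q_1+\sum_{j=2}^n t^{2j-3}(a_j+b_jt).$$
As a function of $(q_1,a,b)$, this is a linear isomorphism onto the polynomials of degree at most $2n-2$. By the implicit function theorem, for every $F\in\Pol_d$ close to $F^*$ there are a vector $q$ and a line $K$ with $\Sol(K,F+q)=K$.
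\end{example}

\begin{remark}
We have shown that the thresholds in Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:q} are optimal. We do not claim this for Theorem~\ref{thm:pert} with $e\geq1$, or for \eqref{bound} with $k\geq2$. The affine $k$-planes in $\CC^n$ depend on $(k+1)(n-k)$ parameters, and vanishing on one of them imposes $k\binom{d+k}{k}$ conditions on a form in $\Omega_d(n)$. This suggests that the factor $d+1$ in \eqref{bound} might be replaced by $\binom{d+k}{k}$, a question that we leave open.
\end{remark}

\end{document}
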